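# Action Impact Capacity Determines the Sample Complexity of Reinforcement Learning under Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

With $A$ actions and horizon $H$, reinforcement learning can require $A^H$ episodes even when the optimal value function lies in a small known class. Liu, Wright, and White (2023) attributed such hardness to the impact of actions on the state, and gave guarantees when that impact is small enough to ignore. We determine its cost when it cannot be ignored. View each transition of the unknown part of the state as a channel whose input is the action, and let $C$ bound the Shannon capacities of these channels. Under realizability alone, $e^{HC+o(H)}$ episodes suffice, and no smaller exponent is possible for any channel. For MDPs with $\varepsilon$-Action Impact Regularity the threshold is $A^{\varepsilon H}$, and uniformly logged offline data attain it. For that class we determine the minimax suboptimality at every sample size, up to polynomial factors. The earlier bias of order $\varepsilon H$ disappears when action probabilities are recorded. Without them, removing it takes $e^{\Omega(H)}$ episodes.

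## 1. Introduction

Offline reinforcement learning (RL) asks for a good policy given only logged episodes. For large state spaces, the natural assumption is *realizability*: the learner holds a class $\mathcal F$ that contains the optimal action-value function. Realizability is not enough. A learner may need about $A^H$ episodes, even if it chooses the actions itself (Kearns et al., 2002; Krishnamurthy et al., 2016).

Liu, Wright, and White (2023) pointed out that the hard instances are trees in which each action decides the next state. In many applications, actions barely affect the part of the state whose dynamics are unknown. A trader controls an inventory with known dynamics and only nudges the price. Those authors say that an MDP has Action Impact Regularity, or is $\varepsilon$-AIR, if the nudge is at most $\varepsilon$ in total variation.

Their algorithm, FQI-AIR, ignores the nudge and pays a bias of order $\varepsilon H$. Its guarantee is vacuous once $\varepsilon H\ge1$, although their experiments reach $\varepsilon H=80$. This leaves the motivating question open. Does action impact determine the hardness of RL, and how does the cost grow between no impact and full control?

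In this paper we show that the exponential cost is a channel capacity. Let $\mathsf C$ be the sum, over the $H$ steps, of the largest Shannon capacity from the action to the next exogenous state. We prove three groups of results.

1. **A capacity theorem (Theorems 4 and 5).** Under realizability alone, any MDP can be learned to accuracy $\delta$ from
$$\exp\!\Big[\big(\sqrt{\mathsf C}+O(\log(AH/\delta))\big)^2\Big]\log^2(2|\mathcal F|)$$
adaptively collected episodes. The channels may be unknown and may differ between states. For every channel, the leading term $\mathsf C$ in the exponent is necessary. The bound $A^H$ is the case of a noiseless channel.

2. **The minimax rate for AIR MDPs (Theorems 1 and 3).** With uniformly logged data, $A^{\varepsilon H+o(H)}$ episodes are necessary and sufficient. At every sample size, online interaction improves the minimax suboptimality by at most polynomial factors. The upper bound has no bias in $\varepsilon$, needs no Bellman completeness, and does not depend on the number of endogenous states.

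3. **Two necessary ingredients (Theorem 6).** The offline result fails without recorded action probabilities. It also fails if a realizable policy class replaces the realizable value class.

The results are statistical. Our algorithms enumerate pairs of functions in $\mathcal F$, and we make no claim of computational efficiency.

## 2. Problem Formulation

We consider an MDP with steps $h=0,\dots,H-1$, a set of $A\ge2$ actions, a countable state space, and a fixed initial state $s_0$. A state $s=(x,e)$ has an *exogenous* part $x$ and an *endogenous* part $e$, which evolve as
$$x_{h+1}\sim P_h(\cdot\mid x_h,a_h),\qquad e_{h+1}\sim G_h(\cdot\mid s_h,a_h,x_{h+1}).$$
The kernel $P$ is unknown and, despite the name, may depend on the action. The learner knows the reward $r_h(s_h,a_h,x_{h+1})\in[0,1]$ and has a model $\hat G$ of $G$. From any state, the remaining rewards sum to at most one.

Every MDP has this form with a trivial endogenous part. In that case our algorithms use only the rewards of actions actually taken, so the reward function need not be known.

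Write $J(\pi)$ for the value of a policy, $J^*$ for the optimal value, and $q^*$ for the optimal action-value function. The class $\mathcal F$ is a finite set of sequences $f=(f_0,\dots,f_{H-1})$ of $[0,1]$-valued functions of $(s,a)$. Let $V_h^f(s)=\max_a f_h(s,a)$ and $V^f_H=0$, and let $\pi_f$ be a deterministic greedy policy. The Bellman residual of $f$ is
$$\mathcal E_h^f(s,a)=f_h(s,a)-\mathbb E\big[r_h+V^f_{h+1}(s_{h+1})\mid s_h=s,a_h=a\big].$$

A data collection policy draws $a_h$ from a distribution $b_h$ that may depend on the history. The number $b_h(a_h)$ is the *propensity*. We write $P_h(\cdot\mid x,b)=\sum_a b(a)P_h(\cdot\mid x,a)$. Logarithms are natural, $\delta,\zeta\in(0,1)$, and $c$ denotes a positive absolute constant that may change between statements.

## 3. Common Assumptions for RL with Function Approximation

Most guarantees combine a coverage condition with more than realizability. Fitted Q-iteration uses a bounded concentration coefficient and approximate closure of $\mathcal F$ under the Bellman operator, known as completeness (Munos, 2007; Chen & Jiang, 2019). Online guarantees from coverability also use completeness (Xie et al., 2023). Other methods need a realizable class of density ratios (Zhan et al., 2022).

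Coverage and realizability together are insufficient (Foster et al., 2022). Related lower bounds hold for trajectory data (Jia et al., 2024; Liu, Snyder, & Wei, 2026). It would therefore not be enough to show that small impact implies good coverage.

Three positive results without completeness are closest to ours:

- Xie and Jiang (2021) assume that all next-state distributions have bounded density with respect to the data.
- Jia et al. (2024) characterize policy evaluation by a concentration coefficient of an aggregated model that depends on $\mathcal F$.
- Mou (2026) uses ellipticity to make value learning stable for controlled diffusions.

Our condition compares the actions at a single state. It does not refer to $\mathcal F$ or to any geometry, and it allows different states to have disjoint sets of successors.

## 4. Action Impact Capacity

### 4.1 Formal Definition and Assumptions

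**Definition 1 (Liu, Wright, & White, 2023).** An MDP is $\varepsilon$-AIR if $D_{TV}(P_h(\cdot\mid x,a),P_h(\cdot\mid x,a'))\le\varepsilon$ for all $h,x,a,a'$.

**Definition 2.** The *action impact capacity* is $\mathsf C=\sum_h C_h$, where
$$C_h=\sup_x\max_b\sum_a b(a)\,\mathrm{KL}\big(P_h(\cdot\mid x,a)\,\|\,P_h(\cdot\mid x,b)\big).$$

The inner maximum is the Shannon capacity of the channel from $a$ to $x_{h+1}$. Hence $\mathsf C\le H\log A$. Control over the endogenous state is not counted.

For a given data collection policy we use a related quantity. Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}$ be the Rényi divergence. It is nondecreasing in $\alpha$, with $D_1=\mathrm{KL}$. Define
$$I_\alpha=\sum_h\ \sup_{\text{histories}}\ \max_a D_\alpha\big(P_h(\cdot\mid x_h,a)\,\|\,P_h(\cdot\mid x_h,b_h)\big).$$

**Assumption 1.** Some $g^*\in\mathcal F$ satisfies $\max_h\|g^*_h-q^*_h\|_\infty\le\varepsilon_{apx}$, and $D_{TV}(G_h,\hat G_h)\le\varepsilon_p$ at all arguments. We call $\varepsilon_{apx}=\varepsilon_p=0$ the *exact case*.

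**Assumption 2 (for offline data).** The data are $N$ independent episodes from one policy with $b_h(a)\ge1/B$ for all actions. The propensities are recorded.

### 4.2 When Is the Capacity Small?

Every $\varepsilon$-AIR MDP has $\mathsf C\le\varepsilon H\log A$. This follows from Lemma 1, because a capacity is at most the largest divergence of a row from any fixed output distribution. Equality holds when each action is recorded in the next state with probability $\varepsilon$ and otherwise erased.

The capacity can be much smaller. If two actions move a price up with probabilities $(1\pm\varepsilon)/2$ and otherwise move it down, then $\mathsf C\le\varepsilon^2H$.

It can also be nontrivial when $\varepsilon=1$. If every exogenous state has at most two successors, then $\mathsf C\le H\log2$ for any number of actions.

### 4.3 Connections to the Literature

Exogenous MDPs are the case $\mathsf C=0$ (Dietterich et al., 2018; Madeka et al., 2022; Sinclair et al., 2023; Liang et al., 2026; Maran et al., 2026). Farias et al. (2022) correct for small action effects when estimating treatment effects in Markov chains. The capacity from actions to states is known as *empowerment* (Klyubin et al., 2005) and is widely used as an intrinsic reward. We are not aware of an earlier result that identifies it as the exponent of a minimax sample complexity.

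Our algorithms borrow several ideas:

- replay of exogenous trajectories, from the work above and Liu, Wright, and White (2023);
- pairwise comparison of value functions, from Xie and Jiang (2021);
- weighted residual tests, as in Zanette and Wainwright (2022);
- $L_p$ error propagation, from Munos (2007);
- optimistic elimination, from Jiang et al. (2017).

The main new step is a rule for choosing actions under which the growth of the error is governed by a mutual information.

## 5. Offline Policy Optimization

### 5.1 An Algorithm Based on Replay

A *replay* of a deterministic policy $\pi$ starts from the real state of an episode at some step. It keeps the real exogenous states and simulates the rest with fresh randomness:
$$\tilde s_h=(x_h,\tilde e_h),\qquad \tilde a_h=\pi(\tilde s_h),\qquad \tilde e_{h+1}\sim\hat G_h(\cdot\mid\tilde s_h,\tilde a_h,x_{h+1}).$$
When actions have impact, a replay does not have the law of $\pi$. A single importance weight nevertheless gives an unbiased Bellman residual at the replayed state. For $q\in\mathcal F$ put
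$$Z_h^q=\frac{\mathbb I\{a_h=\tilde a_h\}}{b_h(a_h)}\Big(q_h(\tilde s_h,\tilde a_h)-r_h(\tilde s_h,\tilde a_h,x_{h+1})-V^q_{h+1}(\tilde s_{h+1})\Big).$$

A *test* is specified by a replay, a step $h$, and a weight $\phi=\phi(\tilde s_h)\in[0,1]$. Let $\hat{\mathbb E}$ denote the average over a batch of episodes. Given a width $\beta>0$, we say that $q$ *passes at level* $\eta\ge0$ if
$$\big|\hat{\mathbb E}[\phi Z^q_h]\big|\le\eta\,\hat{\mathbb E}[\phi]+\sqrt{\beta\,(\hat{\mathbb E}[\phi^2]+\beta)}.$$
Our weights are powers of the disagreement between two functions,
$$u_h^{f,g}(s)=f_h(s,\pi_f(s))-g_h(s,\pi_f(s)),\qquad u^{f,g}_H=0.$$

**Algorithm 1.** Set $\ell=2\log(5|\mathcal F|HN/\zeta)$ and $\beta=100B\ell/N$.

1. For all $f,g\in\mathcal F$ and $k<H$, replay each episode from step $0$. Follow $\pi_g$ before step $k$ and $\pi_f$ from step $k$ on.
2. On this replay, test both $f$ and $g$ at every $h\ge k$ with each weight
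$$\phi=\big(u^{f,g}_h(\tilde s_h)-t\big)_+^{p-1},\qquad t\in\{0,\tfrac1N,\dots,1\},\quad \tfrac1p\in\{\tfrac1{2N},\tfrac2{2N},\dots,\tfrac12\}.$$
3. Output $\hat\pi=\pi_{\hat f}$, where $\hat f$ is a function that passes all of its tests at the smallest level.

The algorithm needs no knowledge of $\varepsilon$, $I_\alpha$, $\varepsilon_{apx}$ or $\varepsilon_p$.

### 5.2 Theoretical Analysis

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\zeta$,
$$J^*-J(\hat\pi)\le cH^2\left[\varepsilon_{apx}+\varepsilon_p+\inf_{1<\alpha\le2}\left(\frac{B\ell\,e^{I_\alpha}}{N}\right)^{1-1/\alpha}\right].$$

All proofs are in the appendix. The idea is as follows. Let $p$ be the Hölder conjugate of $\alpha$. If two functions pass their tests, then one backward step multiplies the $L_p$ norm of their disagreement by at most $e^{D_\alpha/p}$, up to sampling error. This factor is the $L_\alpha$ norm of a likelihood ratio of *next states*. The likelihood ratio of *actions* enters only the sampling error and does not compound.

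The exponential factor does not multiply the approximation errors. Taking $\alpha$ close to one replaces the Rényi divergence by KL.

**Corollary 2.** In the exact case, Algorithm 1 is $\delta$-optimal with probability at least $1-\zeta$ once
$$N\ge\exp\!\Big[\big(\sqrt{I_1}+c\log(BH/\delta)\big)^2\Big]\log(2|\mathcal F|/\zeta).$$

(a) For an $\varepsilon$-AIR MDP, $I_1\le\varepsilon H\log B$.

(b) Let $H\ge2$, and suppose each $P_h(\cdot\mid x,\cdot)$ is a known finite channel $W$ of capacity $C$, followed by an unknown randomization that may depend on $(h,x)$. Then there is a fixed action distribution with $B=AH$ and $I_1\le HC+2$.

### 5.3 The Minimax Rate for AIR MDPs

For AIR MDPs, the whole trade-off in Theorem 1 is tight. Define
$$\Gamma(N)=\min_{1\le\alpha\le2}\left(\frac{(1-\varepsilon+\varepsilon A^{\alpha-1})^H}{N^{\alpha-1}}\right)^{1/\alpha}.$$
Consider all $\varepsilon$-AIR problems in the exact case with $|\mathcal F|\le K$. Let $\mathcal R_{\rm off}(N)$ be the minimax expected suboptimality from $N$ uniformly logged episodes. Let $\mathcal R_{\rm on}(N)$ be the same quantity when the learner chooses its actions.

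**Theorem 3.** For all $\varepsilon\in[0,1]$, $H\ge3$, $K\ge A^H$ and $N\ge1$,
$$\frac{\Gamma(N)}{32A^{3/2}H}\le\mathcal R_{\rm on}(N)\le\mathcal R_{\rm off}(N)\le cH^2\sqrt{A\log(KHN)}\;\Gamma(N).$$
Moreover, $\mathcal R_{\rm on}(N)\ge1/64$ whenever $N\le A^{\lfloor\varepsilon(H-2)\rfloor}$.

The choice $\alpha=2$ shows that $\tilde O(AH^4e^{(A-1)\varepsilon H}\delta^{-2}\log|\mathcal F|)$ episodes suffice. For fixed $A$, AIR MDPs are therefore learnable with polynomially many episodes exactly when $\varepsilon H=O(\log H)$.

The bound for FQI-AIR contains the bias $2\varepsilon H$, the inherent Bellman error, and the square root of the number of endogenous states. None of these appears in Theorem 1. In exchange we need Assumption 2, which FQI-AIR does not. Section 7 shows that some such exchange is necessary.

## 6. Choosing the Data Collection Policy

Outside the AIR class, uniform actions can be wasteful. Suppose one action leads to one successor and all others lead to a second. The capacity is $\log2$, but uniform logging contributes $\log A$ to $I_1$.

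We would like to use a capacity-achieving action distribution at each state. That distribution cannot be estimated directly, since a state may never be visited twice. The next algorithm attains the capacity without estimating any channel.

### 6.1 An Algorithm That Follows Disagreement

The algorithm takes $\mathsf C$, or an upper bound on it, as input. Its parameters $\gamma,p,\tau,\beta,n,T$ are set in Appendix A.3. Each batch consists of $n$ fresh episodes.

**Algorithm 2.** Repeat for at most $T$ rounds.

1. Round $V_0^f(s_0)$ down to a multiple of $\tau$ for each remaining $f$. Let $v$ be the largest result and $\mathcal G$ the set of functions attaining it. Let $\bar\pi$ draw a fresh uniform $f\in\mathcal G$ at each step and play $\pi_f$.

2. Collect a batch with $\bar\pi$. If the average return is at least $v-\delta/2$, output $\bar\pi$. Otherwise, mark each $g\in\mathcal G$ with
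$$\hat{\mathbb E}\sum_h\big(g_h(s_h,a_h)-r_h-V^g_{h+1}(s_{h+1})\big)>\tau.$$
For each $k$, set $\mathcal J_k=\{(f,g)\in\mathcal G^2:\hat{\mathbb E}\,u_k^{f,g}(s_k)\ge2\tau\}$.

3. For each nonempty $\mathcal J_k$, build a data collection policy that follows $\bar\pi$ before step $k$. At step $k$ it starts a replay of $\pi_f$ for every $j=(f,g)\in\mathcal J_k$. Write $U^j_h=u_h^{f,g}(\tilde s^j_h)$. Extend the policy for $h=k,\dots,H-1$ as follows.

   - Estimate $\mathbb E(U_h^j)_+^p$ from a batch. Let $\hat m_j$ be the larger of this estimate and $\beta$.
   - Define $b_h$. With probability $\gamma$, act uniformly. Otherwise, draw $j$ with probability proportional to $(U^j_h)_+^p/\hat m_j$ and play $\tilde a^j_h$. Act uniformly if all these weights vanish.
   - On a new batch, test both members of each $j$ at level $0$ with weight $(U^j_h)_+^{p-1}$. Mark those that fail.

4. Delete the marked functions.

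### 6.2 Theoretical Analysis

**Theorem 4.** In the exact case, Algorithm 2 returns a $\delta$-optimal policy with probability at least $1-\zeta$. The number of episodes it uses is at most
$$\exp\!\Big[\big(\sqrt{\mathsf C}+c\log(AH/\delta)\big)^2\Big]\log^2(2|\mathcal F|/\zeta).$$

At each step, a pair pays the divergence between the effect of its own action and the effect of $b_h$. The algorithm draws actions with the same weights under which these costs are incurred. The average cost is then essentially a mutual information, which is at most the capacity whatever the channel is. A noticeable fraction of the pairs pay little more than $\mathsf C$ in total, and each such pair loses a member.

The converse follows from Shannon's coding theorem.

**Theorem 5.** Let $W$ be any channel with $A$ inputs, finitely many outputs, and capacity $C$, and let $0<R<C$. For all large $H$ there is a family of MDPs with the following properties.

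- The channel at every state before the last step is $W$, up to relabeling of its outputs. The last action has no impact.
- One class with $\log|\mathcal F|\le HC$ is realizable for the whole family.
- Every learner that uses at most $e^{RH}$ episodes has expected suboptimality $1-o(1)$ on some member.

Fix $A$, and consider all realizable problems with $C_h\le C\le\log A$ at every step and $|\mathcal F|\le A^H$. By Theorems 4 and 5, **the minimax suboptimality after $e^{RH}$ episodes tends to one if $R<C$ and to zero if $R>C$.** When a common channel is known, Corollary 2(b) attains the same threshold offline.

## 7. Learning without Propensities or without Value Functions

**Theorem 6.** Let $A=2$, $H\ge8$ and $0<\varepsilon\le1$. Both statements concern $\varepsilon$-AIR MDPs with known rewards and endogenous dynamics.

(a) Suppose the propensities are not revealed. If $N\le\frac14e^{(H-2)/72}$, every offline learner has expected suboptimality at least $c\min(1,\varepsilon H)$ on some instance. This holds with a realizable class of size two, a Markov data collection policy with $b_h\ge1/3$, and concentration coefficient at most $18$.

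(b) Suppose the actions are uniform and the learner receives, in place of $\mathcal F$, two policies of which one is optimal. If $N\le\frac18\varepsilon^{-\lfloor\varepsilon(H-2)\rfloor}$, every offline learner has expected suboptimality at least $1/32$ on some instance.

Part (a) shows that the bias of FQI-AIR is of the optimal order for methods that do not use propensities, unless the data are exponentially large. At $\varepsilon=1/H$, recording one number per step reduces the sample complexity from exponential to polynomial.

Part (b) shows that Theorem 1 is not a consequence of importance sampling alone. At $\varepsilon=(\log H)/H$, its lower bound is superpolynomial, whereas the bound in Theorem 1 is polynomial.

## 8. Conclusion

Action impact, measured by channel capacity, determines the worst-case exponential cost of RL under realizability. Exogenous MDPs and tree MDPs are the two ends of one scale, and $\varepsilon$-AIR MDPs lie at $A^{\varepsilon H}$. We have not determined the optimal lower-order terms, and we do not know when the same exponent can be reached by a computationally efficient method.

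## Appendix A. Theoretical Analysis

### A.1 Preliminary Lemmas

Throughout, $1<\alpha\le2$ and $p=\alpha/(\alpha-1)\ge2$.

**Lemma 1.** Let $P_b=\sum_ab(a)P_a$ with $b\ge1/B$. Fix $a$, and put $L=P_a/P_b$ and $\gamma=\alpha-1$.

(i) $\mathbb E_{P_b}L^\alpha\le1+\gamma\alpha B^\gamma\,\mathrm{KL}(P_a\|P_b)$. Hence $D_\alpha(P_a\|P_b)\le\alpha B^\gamma\,\mathrm{KL}(P_a\|P_b)$.

(ii) If all pairs of rows are within $\varepsilon$ in total variation, then $\mathbb E_{P_b}L^\alpha\le1-\varepsilon+\varepsilon B^\gamma$ and $\mathrm{KL}(P_a\|P_b)\le\varepsilon\log B$.

*Proof.* (i) The functions $z^\alpha-1-\alpha(z-1)$ and $z\log z-z+1$ vanish at $z=1$, as do their first derivatives. Their second derivatives are $\gamma\alpha z^{\gamma-1}$ and $1/z$. On $[0,B]$, the first function is thus at most $\gamma\alpha B^\gamma$ times the second. Substitute $z=L\le B$ and use $\mathbb EL=1$.

(ii) Write $P_b=P_a/B+(1-1/B)Q$, where $Q$ is a mixture of rows. The measure $\mu=\min(P_a,Q)$ has mass at least $1-\varepsilon$, and $P_b\ge\mu+(P_a-\mu)/B$. The function $(y,z)\mapsto y^\alpha z^{1-\alpha}$ is decreasing in $z$. It is also convex and homogeneous of degree one, hence subadditive. Therefore
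$$\sum P_a^\alpha P_b^{1-\alpha}\le\sum\mu+B^\gamma\sum(P_a-\mu)\le1-\varepsilon+\varepsilon B^\gamma.$$
Letting $\gamma\downarrow0$ gives the bound on KL. ∎

**Lemma 2.** In any MDP, for any policy $\pi$ and any $g\in\mathcal F$,
$$V^g_0(s_0)-J(\pi)=\sum_h\mathbb E^\pi\big[V_h^g(s_h)-g_h(s_h,a_h)\big]+\sum_h\mathbb E^\pi\big[\mathcal E^g_h(s_h,a_h)\big].$$

*Proof.* The right side equals $\sum_h\mathbb E^\pi[V_h^g(s_h)-r_h-V^g_{h+1}(s_{h+1})]$, which telescopes. ∎

Let $\hat M$ be the MDP with kernels $P$ and $\hat G$. In the next two lemmas, residuals are taken in $\hat M$, and $b_h\ge1/B$ at the tested step.

Let $\mathcal H_h$ contain the real history and all replays up to the states at step $h$. For a given replay, define
$$L_h=\frac{P_h(x_{h+1}\mid x_h,\tilde a_h)}{P_h(x_{h+1}\mid x_h,b_h)}.$$
This ratio is used only in the analysis.

Given $\mathcal H_h$, weighting by either $L_h$ or $\mathbb I\{a_h=\tilde a_h\}/b_h(a_h)$ changes the law of $x_{h+1}$ to $P_h(\cdot\mid x_h,\tilde a_h)$. Thus, for bounded $\psi$,
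$$\mathbb E[L_h\psi(\tilde s_{h+1})\mid\mathcal H_h]=\mathbb E_{\hat M}[\psi(s_{h+1})\mid \tilde s_h,\tilde a_h],\qquad \mathbb E[Z^q_h\mid\mathcal H_h]=\mathcal E^q_h(\tilde s_h,\tilde a_h).\tag{1}$$

**Lemma 3.** Fix $q$ and a test on $n$ independent, identically distributed episodes, with $\beta\ge100B\ell/n$. Put $w=\sqrt{\beta(\mathbb E\phi^2+\beta)}$. With probability at least $1-6e^{-\ell}$, the following hold for all $\eta\in[0,1]$.

(i) If $\|\mathcal E_h^q\|_\infty\le\eta$, then $q$ passes at level $\eta$.

(ii) If $q$ passes at level $\eta$, then $|\mathbb E[\phi\,\mathcal E^q_h(\tilde s_h,\tilde a_h)]|\le\eta\,\mathbb E\phi+2w$.

*Proof.* Suppose $|X-\mathbb EX|\le M$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|\hat{\mathbb E}X-\mathbb EX|\le\sqrt{2\ell\,\mathbb EX^2/n}+2M\ell/(3n).$$
For $X=\phi Z_h^q$ we have $\mathbb EX^2\le4B\,\mathbb E\phi^2$ and $M\le4B$, so the deviation is at most $0.3w$. For $X=\phi$ and $X=\phi^2$ it is at most $0.15w$.

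Since $w\le\mathbb E\phi^2+\beta$, the square root in the test lies between $0.9w$ and $1.1w$. Both claims follow from (1) and the triangle inequality. ∎

**Lemma 4.** Suppose a replay follows $\pi_f$ at step $h$. Put $U_i=u_i^{f,g}(\tilde s_i)$ and $y_i(t)=\|(U_i-t)_+\|_p$. Fix $t\ge0$, and let $\phi=(U_h-t)_+^{p-1}$ and $m=y_h(t)^p$.

Suppose $f$ and $g$ both satisfy the conclusion of Lemma 3(ii). Let $\kappa\ge0$, and suppose that either $m<\beta$ or $\mathbb E[\phi^\alpha L_h^\alpha]\le\kappa^\alpha m$. Then
$$y_h(t)\le\kappa\,y_{h+1}(t-2\eta)+6\beta^{1/p}.$$

*Proof.* The case $m<\beta$ is immediate, so assume $m\ge\beta$. Pointwise, $V_{h+1}^f-V_{h+1}^g\le u_{h+1}^{f,g}$. By (1),
$$U_h\le(\mathcal E_h^f-\mathcal E_h^g)(\tilde s_h,\tilde a_h)+\mathbb E[L_hU_{h+1}\mid\mathcal H_h].$$
Subtract $t$, multiply by $\phi$, and take expectations. Using $\mathbb E[L_h\mid\mathcal H_h]=1$ and then Hölder's inequality,
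$$m\le\mathbb E\big[\phi L_h(U_{h+1}-t+2\eta)\big]+4w\le\kappa\,m^{1/\alpha}\,y_{h+1}(t-2\eta)+4w.$$
Since $\phi\le1$ and $\alpha\le2$, we have $\mathbb E\phi^2\le\mathbb E\phi^\alpha=m$. Hence $4w\le6\sqrt{\beta m}$. Divide by $m^{1/\alpha}=m^{1-1/p}$ and use $\sqrt\beta\,m^{1/p-1/2}\le\beta^{1/p}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* There are at most $4|\mathcal F|^2H^2N^2$ tests. Lemma 3 therefore holds for all of them with probability at least $1-\zeta$.

Let $\eta$ be $2\varepsilon_{apx}+\varepsilon_p$ rounded up to a multiple of $1/N$. We may assume $\eta\le1$, since otherwise the bound is trivial. The residuals of $g^*$ in $\hat M$ are at most $\eta$ in absolute value. So $g^*$ passes all its tests at level $\eta$, and hence so does $\hat f$.

Fix $p$ in the grid, and let $d_i$ be the $i$th summand of $I_\alpha$. Every replay satisfies
$$\mathbb E[L_i^\alpha\mid\mathcal H_i]\le e^{(\alpha-1)d_i}.\tag{2}$$

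Fix $h$, and let $(f,g)$ be either $(\hat f,g^*)$ or $(g^*,\hat f)$. The algorithm contains a replay that follows $\hat\pi$ before step $h$ and $\pi_f$ from step $h$ on: take $k=0$ in the first case and $k=h$ in the second.

Apply Lemma 4 at steps $i=h,\dots,H-1$, with $t_i=2\eta(H-i)$ and $\kappa=e^{d_i/p}$. Each $t_i$ either lies in the grid or exceeds one, and in the latter case $y_i(t_i)=0$. Since $y_H(0)=0$,
$$y_h(t_h)\le6H\beta^{1/p}\exp\Big(\sum_{i\ge h}d_i/p\Big).$$
By (1), weighting by $\prod_{i<h}L_i$ turns the law of $\tilde s_h$ into the law of $s_h$ under $\hat\pi$ in $\hat M$. Hölder's inequality and (2) give
$$\mathbb E_{\hat M}^{\hat\pi}\,u_h^{f,g}(s_h)\le t_h+\exp\Big(\sum_{i<h}d_i/p\Big)y_h(t_h)\le2H\eta+6H(\beta e^{I_\alpha})^{1/p}.\tag{3}$$

Because $\hat\pi$ is greedy for $\hat f$,
$$V_h^{g^*}(s)-g_h^*(s,\hat\pi(s))\le u_h^{g^*,\hat f}(s)+u_h^{\hat f,g^*}(s).$$
Apply Lemma 2 to $g^*$ in $\hat M$. It shows that every policy has value at most $V_0^{g^*}(s_0)+H\eta$. Together with (3), it also shows that the suboptimality of $\hat\pi$ in $\hat M$ is at most
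$$2H\eta+4H^2\eta+12H^2(\beta e^{I_\alpha})^{1/p}.$$

Values in the true MDP lie in $[0,1]$. By the simulation lemma, returning to the true MDP adds at most $2H\varepsilon_p$. The rounding of $\eta$ is absorbed because $\beta\ge1/N$.

It remains to treat $1/p$ outside the grid. If $1/p<1/(2N)$, the claimed bound is trivial. Otherwise, round $1/p$ down to the grid. This does not increase $I_\alpha$, and it multiplies the last term by at most $N^{1/(2N)}<2$. ∎

*Proof of Corollary 2.* Let $\Lambda=\log(eBH/\delta)$ and $\alpha-1=1/(\sqrt{I_1}+\Lambda)$. Then $\alpha B^{\alpha-1}\le1+2(\alpha-1)\Lambda$, so Lemma 1(i) gives $I_\alpha\le I_1+2\Lambda\sqrt{I_1}$.

By Theorem 1, it suffices that $N/\ell\ge Be^{I_\alpha}(cH^2/\delta)^p$, where $p=1+\sqrt{I_1}+\Lambda$. The logarithm of the right side is $I_1+O(\Lambda\sqrt{I_1}+\Lambda^2)$. The term $\log(HN)$ in $\ell$ is absorbed by enlarging $c$.

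Part (a) is Lemma 1(ii).

For (b), a capacity-achieving input $b^*$ satisfies $\mathrm{KL}(W_a\|W_{b^*})\le C$ for every $a$ (Gallager, 1968, Theorem 4.5.1). Take $b(a)=(1-1/H)b^*(a)+1/(AH)$. Then $\mathrm{KL}(W_a\|W_b)\le C+\log\frac H{H-1}$, and the data processing inequality completes the proof. ∎

### A.3 Proof of Theorem 4

**Parameters.** We may assume $\mathsf C\le H\log A$. Put
$$\Lambda=\log\frac{eAH}\delta,\qquad\gamma=\frac1{\sqrt{\mathsf C}+4\Lambda},\qquad\alpha=1+\gamma,\qquad p=1+\frac1\gamma,\qquad B=\frac A\gamma,$$
$$\tau=\frac\delta{16H},\qquad\mathsf C'=\alpha B^\gamma\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\mathsf C,\qquad\beta=e^{-\mathsf C'}\Big(\frac\tau{7H}\Big)^p,$$
$$T=\Big\lceil1+\frac1\tau\Big\rceil\Big\lceil1+\frac{4\log|\mathcal F|}{\gamma\tau}\Big\rceil,\qquad\ell=\log\frac{100TH^3|\mathcal F|^2}\zeta,\qquad n=\Big\lceil\frac{100B\ell}{\gamma^2\beta}\Big\rceil.$$
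We have $\log B=O(\Lambda)$ and $\gamma\Lambda\le1/4$. Hence $\mathsf C'=(1+O(\gamma\Lambda))\mathsf C$, and
$$\log(1/\beta)=\mathsf C+O(\Lambda\sqrt{\mathsf C}+\Lambda^2).$$
The algorithm uses at most $3H^2Tn$ episodes, which is within the stated bound.

**Concentration.** Given the earlier batches, the episodes in a batch are independent and identically distributed. Expectations below refer to a fresh episode, with the data collection policy held fixed. By Lemma 3, Hoeffding's and Bernstein's inequalities, and a union bound, the following hold with probability at least $1-\zeta$:

- Every estimate in Step 2 is within $\tau$ of its mean.
- The conclusions of Lemma 3 hold for every test in Step 3.
- In Step 3, $|\hat m_j-\bar m_j|\le\gamma\bar m_j$, where $\bar m_j=\max\{\mathbb E(U^j_h)_+^p,\beta\}$.

We work on this event. The function $q^*$ is never marked, so $J^*\le v+\tau$ in every round. An output policy therefore has suboptimality at most $\delta/2+2\tau\le\delta$. It remains to show that the algorithm produces an output.

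**The average cost of a pair is nearly bounded by the capacity.** Fix a round, a nonempty $\mathcal J_k$, and $h\ge k$. Write $\operatorname{avg}_j$ for the average over $\mathcal J_k$. Define
$$K_a=\mathrm{KL}\big(P_h(\cdot\mid x_h,a)\,\|\,P_h(\cdot\mid x_h,b_h)\big),\qquad d_h^j=\frac{\mathbb E\big[(U^j_h)_+^pK_{\tilde a^j_h}\big]}{\bar m_j}.$$
Let $Y=\operatorname{avg}_j(U^j_h)^p_+/\hat m_j$, so that $\mathbb EY\le1/(1-\gamma)$.

Let $b^\circ$ be the action distribution before it is mixed with the uniform one. Then $b^\circ\le b_h/(1-\gamma)$. By Definition 2, $\sum_ab_h(a)K_a\le C_h$ at every history. Therefore
$$\operatorname{avg}_jd_h^j\le(1+\gamma)\,\mathbb E\Big[Y\sum_ab^\circ(a)K_a\Big]\le\frac{1+\gamma}{(1-\gamma)^2}\,C_h.$$
Sum over $h$ and apply Markov's inequality. At least a fraction $\gamma/(1+\gamma)\ge\gamma/2$ of the pairs in $\mathcal J_k$ satisfy
$$\alpha B^\gamma\sum_{h\ge k}d_h^j\le\mathsf C'.\tag{4}$$

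**Every pair satisfying (4) loses a member.** Suppose neither member of such a pair $j$ is marked. Whenever $m=\mathbb E(U^j_h)_+^p\ge\beta$, Lemma 1(i) gives
$$\mathbb E\big[(U^j_h)_+^pL_h^\alpha\big]\le m\,(1+\gamma\alpha B^\gamma d_h^j).$$
So Lemma 4 applies with $t=\eta=0$ and $\kappa=\exp(\alpha B^\gamma d_h^j/p)$.

Extending the data collection policy does not change the law of earlier steps. The resulting inequalities can therefore be chained over $h=k,\dots,H-1$. Since $j\in\mathcal J_k$ and $\tilde s_k^j=s_k$,
$$\tau\le\mathbb EU_k^j\le\|(U^j_k)_+\|_p\le6H(\beta e^{\mathsf C'})^{1/p}=\tfrac67\tau.$$
This is a contradiction.

**Every round without an output makes progress.** In such a round, $V_0^g(s_0)-J(\bar\pi)\ge\delta/2-\tau$ for all $g\in\mathcal G$. For independent uniform $f,g\in\mathcal G$, symmetry gives, at every state,
$$\mathbb E_{f,g}\big[V_k^g(s)-g_k(s,\pi_f(s))\big]=\mathbb E_{f,g}\big[V_k^f(s)-g_k(s,\pi_f(s))\big]=\mathbb E_{f,g}\,u_k^{f,g}(s).$$

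Let $\theta_k=|\mathcal J_k|/|\mathcal G|^2$, and let $\theta'$ be the fraction of $\mathcal G$ marked in Step 2. The mean disagreement at step $k$ is at most $3\tau$ outside $\mathcal J_k$ and at most one inside it. The expected sum of residuals is at most $2\tau$ for a function not marked in Step 2, and at most $H$ for any function. Averaging Lemma 2 over $g$ yields
$$8H\tau-\tau\le3H\tau+\sum_k\theta_k+2\tau+H\theta'.$$
Thus $\theta'\ge\tau$, or $\theta_k\ge\tau$ for some $k$.

In the second case, at least a fraction $\gamma\tau/2$ of all pairs in $\mathcal G^2$ contain a marked function. In both cases, at least a fraction $\gamma\tau/4$ of $\mathcal G$ is deleted.

There are at most $1+1/\tau$ possible values of $v$. Hence $T$ rounds without an output would delete all of $\mathcal F$. This is impossible because $q^*$ survives. ∎

### A.4 Proof of Theorem 5

Let $n=H-1$, $R<R'<C$ and $K=\lceil e^{R'n}\rceil$. The channel coding theorem (Cover & Thomas, 2006, Theorem 7.7.1) provides input words $\mathbf a_1,\dots,\mathbf a_K$ and disjoint sets $D_1,\dots,D_K$ of output words with
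$$\min_mW^n(D_m\mid\mathbf a_m)\to1.$$

In the MDP $M_m$, each of the first $n$ actions is sent through $W$, and the state is the word of outputs so far. The last transition goes to a winning state if that word lies in $D_m$, and to a losing state otherwise. Winning pays one. The optimal value is $1-o(1)$. Let $\mathcal F$ consist of the $K$ optimal action-value functions.

Let $M_0$ be the same MDP with no winning words. Draw $m$ uniformly, and couple the runs of the learner in $M_0$ and $M_m$. An episode meets at most one of the sets, so the runs differ with probability at most $N/K$.

The policy output in $M_0$ is independent of $m$, so its average value in $M_m$ is at most $1/K$. The learner's average value is therefore at most $(N+1)/K=o(1)$. ∎

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 1 and Lemma 1(ii), with $B=A$ and $\zeta=1/(2N)$. The failure probability is absorbed because $\Gamma(N)\ge N^{-1/2}$. The middle inequality is immediate.

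**A common template.** All remaining lower bounds have the following form, with $n=H-2$. The action at step $0$ sets an endogenous bit to *in* or *out* and has no exogenous impact. Steps $1,\dots,n$ run an exogenous process. After step $n+1$, the exogenous state is *win* or *lose*. The only reward comes at that step. It is $\mathbb I\{\text{win}\}$ when in, and a known constant when out.

Suppose that in is better by at least $\Delta$ under one hypothesis, and out is better by at least $\Delta$ under another. If the two laws of the data are within $1/2$ in total variation, the two probabilities of choosing wrongly sum to at least $1/2$. The expected suboptimality is then at least $\Delta/4$ under one hypothesis.

**The construction.** At steps $1,\dots,n$, the exogenous word is extended by the action with probability $\varepsilon$, and by an erasure otherwise. This is $\varepsilon$-AIR.

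Fix $k$ with $w=w_k=\binom nk\varepsilon^k(1-\varepsilon)^{n-k}>0$. For an action word $\mathbf a$, let $D_{\mathbf a}$ contain the words with exactly $k$ unerased symbols, all of which agree with $\mathbf a$. Put $\lambda=\frac14\min\{1,\sqrt{A^k/(Nw)}\}$.

In $M_0$ the winning probability is $1/2$. In $M_{\mathbf a}$ it is $1/2+\lambda$ on $D_{\mathbf a}$ and $1/2$ elsewhere. Out pays $1/2+\lambda w/2$. Playing $\mathbf a$ reaches $D_{\mathbf a}$ with probability $w$, so $\Delta=\lambda w/2$. These MDPs have at most $A^n+1\le K$ optimal action-value functions.

Under $M_0$, each episode has exactly $k$ unerased symbols with probability $w$, whatever the learner does. For some $\mathbf a$, the expected number of visits to $D_{\mathbf a}$ is therefore at most $NwA^{-k}$.

Each visit contributes $-\frac12\log(1-4\lambda^2)\le4\lambda^2$ to the KL divergence of the data under $M_0$ from the data under $M_{\mathbf a}$. This divergence is thus at most $1/4$. Pinsker's inequality and the template give
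$$\mathcal R_{\rm on}(N)\ge\tfrac1{32}\min\big\{w_k,\sqrt{w_kA^k/N}\big\}.\tag{5}$$

The same proof works with "at least $k$" in place of "exactly $k$". For $k=\lfloor\varepsilon n\rfloor$, the corresponding $w$ is at least $1/2$, because a binomial median is at least the floor of the mean (Kaas & Buhrman, 1980). This proves the last claim of the theorem.

**Comparison with $\Gamma$.** Put $\nu=1-1/\alpha\in[0,1/2]$. Replacing $H$ by $n$ in $\Gamma$ costs a factor of at most $A$. The binomial theorem then gives
$$\Gamma(N)\le AH\min_\nu\max_k w_k^{1-\nu}(A^k/N)^\nu.$$

For $0<\varepsilon<1$, extend $\log w_k$ linearly between integers. This extension is concave. The logarithm of $w_k^{1-\nu}(A^k/N)^\nu$ is thus concave in $k\in[0,n]$ and affine in $\nu$, so the minimum and maximum can be exchanged.

The minimum over $\nu$ is $\min\{w_k,\sqrt{w_kA^k/N}\}$. Rounding the optimal real $k$ to the adjacent integer with larger $w_k$ loses at most a factor $\sqrt A$. Combining this with (5) proves the lower bound. For $\varepsilon\in\{0,1\}$, only one $w_k$ is nonzero and no exchange is needed. ∎

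### A.6 Proof of Theorem 6

We use the template above and hide information in a large state space, as in Foster et al. (2022).

At steps $h=1,\dots,n+1$, the exogenous state carries a fresh uniform label $\omega\in\{1,\dots,8HN^2\}$. An instance includes tables $\xi_h(\omega)$ whose entries are drawn independently. Two episodes share a label at the same step with probability at most $1/8$.

Averaged over the tables, the law of the data is therefore within $1/8$ of an *ideal* law, in which the entry is redrawn at each visit. It suffices to show that the ideal laws under the two hypotheses are within $1/4$. The resulting average lower bound then holds for some fixed tables.

**Part (a).** Put
$$\theta=\min(\varepsilon,1/H),\qquad\sigma_h=\tfrac\theta{10}(1-\theta)^{n+1-h},\qquad z_1=\lfloor n/6\rfloor.$$
The hypothesis is a sign $\chi\in\{-1,1\}$. Table entries equal $+1$ with probability $1/3$ and $-1$ otherwise.

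The exogenous state contains a counter $z$, which equals $z_1$ at step $1$. At a step $1\le h\le n$ with $z\ge1$, let $\xi=\xi_h(\omega)$. With probability $1-\theta$, the counter moves to $z+\xi$. With probability $\theta$, the counter is discarded and the process is absorbed at win or lose. The conditional probability of winning is
$$\frac12-\frac{\sigma_h}\theta\,\chi\xi\quad\text{under action }1,\qquad\frac12-\frac{\sigma_h}\theta\Big(\chi\big(\xi+\tfrac35\big)+\tfrac35\Big)\quad\text{under action }0.$$

A counter at zero stays there. At step $n+1$, an unabsorbed state wins with probability $1/2+\chi\sigma_{n+1}z$. All these winning probabilities lie in $[1/4,3/4]$. Out pays $1/2$. Actions matter only upon absorption, so the MDP is $\varepsilon$-AIR.

*Realizability.* Since $\sigma_h=(1-\theta)\sigma_{h+1}$, backward induction shows that an unabsorbed state with the bit in has optimal value $1/2+\chi\sigma_hz$. Indeed, for $z\ge1$ and $1\le h\le n$,
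$$q_h^*(s,1)=\tfrac12+\chi\sigma_hz,\qquad q^*_h(s,0)=\tfrac12+\chi\sigma_hz-\tfrac35(\chi+1)\sigma_h.$$
Neither expression depends on the tables. Two functions therefore realize the whole family, and $\Delta=\sigma_1z_1\ge c\min(1,\varepsilon H)$.

*Coverage.* At these states, the data collection policy takes action $1$ with probability $2/3$ if $\xi=1$, and with probability $1/3$ otherwise. It does so for both values of the bit, and it acts uniformly elsewhere.

The probabilities of unabsorbed exogenous states do not depend on the policy. Those of absorbed states vary by a factor of at most three. The bit contributes a factor two and the action a factor three. The state-action probabilities of any policy are thus at most $18$ times those of the data.

*Indistinguishability.* In the ideal law, $\mathbb E[\xi\mid a=1]=0$ and $\mathbb E[\xi\mid a=0]=-3/5$. Absorption does not reveal $\xi$. Given the observed history and action, the probability of winning upon absorption is therefore independent of $\chi$. So are all other transitions before the last step.

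The two hypotheses can thus be coupled to agree unless a counter is still positive at step $n+1$. That requires a sum of $n$ independent table entries, with mean $-n/3$, to exceed $-n/6$. By Hoeffding's inequality, this has probability at most $e^{-n/72}$ per episode. The ideal laws are within $Ne^{-n/72}\le1/4$.

**Part (b).** Name the actions $\pm1$ and let $k=\lfloor\varepsilon n\rfloor$. A latent pair $(z,v)$ in the group $\mathbb Z_{n+1}\times\{\pm1\}$ starts at $(0,1)$. At each of steps $1,\dots,n$, it becomes $(z+1,va_h)$ with probability $\varepsilon$ and is otherwise unchanged.

The exogenous state consists of the label and the group product of the latent pair with $\xi_h(\omega)$. Table entries are uniform on the group. For fixed tables, this is an $\varepsilon$-AIR MDP.

Under hypothesis $\chi\in\{0,1\}$, the final winning probability is $\frac12+\frac\chi2v\,\mathbb I\{z\ge k\}$. Out pays $5/8$. For $\chi=0$, out is optimal. For $\chi=1$, it is optimal to choose in and always play $+1$, which has value at least $3/4$. Hence $\Delta\ge1/8$.

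In the ideal law, the intermediate exogenous states are independent noise. Given the actions, the winning probability is $(1+\chi F)/2$, where
$$F=\sum_{S\subseteq\{1,\dots,n\},\,|S|\ge k}\mu(S)\prod_{h\in S}a_h,\qquad\mu(S)=\varepsilon^{|S|}(1-\varepsilon)^{n-|S|}.$$
Under uniform actions these products are orthonormal. The chi-square divergence for one episode is thus
$$\mathbb EF^2=\sum_{|S|\ge k}\mu(S)^2\le\varepsilon^k.$$
The KL divergence for $N$ episodes is at most $N\varepsilon^k\le1/8$. By Pinsker's inequality, the ideal laws are within $1/4$. ∎
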